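# The Exact Rate of Optimally Ordered Non-Replacement SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD without replacement can visit $n$ examples in $n!$ orders per epoch. We determine how much accuracy this choice can buy. For a generic smooth, strongly convex finite sum in dimension $d$, the best ordering under the best vanishing step size schedule has error $(n!)^{-K/d+o(K)}$ after $K$ epochs. This holds for every $n\ge2$ and every $d$, even when the component gradients at the optimum span only a line. The exponent does not depend on the condition number, and the schedule that attains it depends only on $n$, $d$ and $K$. For non-generic problems we give the exact worst-case exponent in terms of the Hessian and the component gradients at the optimum. For generic quadratics, and for non-quadratic losses with $n>d$ gradients in general position, the optimal rate can be reached using only the gradients that SGD itself computes. The schedule must in general increase occasionally: on a generic quadratic in the plane, every vanishing nonincreasing schedule leaves error $\Omega(1/K)$ under every ordering.

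## 1 Introduction

We study the finite sum problem and the SGD update

$$
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x_t=x_{t-1}-\alpha_t\nabla f_{i_t}(x_{t-1}),\qquad x_t\in\mathbb R^d. \tag{1}
$$

A run has $K$ epochs, and in each epoch the indices $i_t$ form a permutation of $\{1,\dots,n\}$. A *schedule* lists the $nK$ step sizes for each horizon $K$. It does not depend on the starting point. We call it *vanishing* if its largest step tends to zero as $K\to\infty$, as it does for the usual choice $\alpha\asymp\log(nK)/(nK)$.

Let $x^*$ minimize $F$. Once the schedule is fixed, the error of the optimal ordering is

$$
e_K(x_0)=\min\|x_{nK}-x^*\|,
$$

where the minimum runs over all $(n!)^K$ sequences of permutations.

Xu and Mirzasoleiman (2023) ask which ordering is best. They observe that the order affects an epoch to first order in the step size only when the step size changes within the epoch. We follow this observation and ask how small $e_K$ can be made.

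Write $g_i=\nabla f_i(x^*)$ and $H=\nabla^2F(x^*)$. Call a problem **generic** if no difference $g_i-g_k$ with $i\ne k$ is orthogonal to an eigenvector of $H$. This excludes a closed null set of pairs $(H,g)$. For smooth, strongly convex problems we reach the following conclusions.

- **On every generic problem, from almost every starting point, the optimal error over vanishing schedules is $(n!)^{-K/d+o(K)}$.**
- For any pair $(H,g)$, the worst-case exponent is an explicit minimum over the invariant subspaces of $H$. It is positive exactly when no eigenvector of $H$ is orthogonal to all the $g_i$.
- In two broad cases, the optimal rate needs no advance knowledge of $x^*$ and no additional gradient evaluations.
- Requiring the step size to be nonincreasing can reduce the optimal rate from exponential to polynomial.

The first conclusion has a simple meaning. An epoch offers $n!$ choices, and the optimal ordering divides the volume of the error ball by $n!$ per epoch, so asymptotically no choice is wasted. Two components, such as two fixed mini-batches, already give exponential convergence in any dimension.

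## 2 Related Works

Random reshuffling has squared error of order $1/(nK^2)$ on smooth strongly convex sums, up to logarithms, and this is tight for constant steps (Mishchenko et al. 2020; Rajput et al. 2020). GraB chooses the order by balancing gradients and achieves $\tilde O(1/(nK)^2)$, up to a herding constant (Lu et al. 2022). Cha et al. (2023) prove that with a constant step no ordering improves on $1/(nK)^2$ in the worst case. The survey of Emmanouilidis (2026) lists this as the limit of permutation design, and notes that the lower bounds do not cover other schedules. Xu and Mirzasoleiman (2023) let the step decrease at every iteration, and argue from a one-epoch bound for sorting by gradient norm.

The closest work is Rajput et al. (2022). In dimension one, for convex components with Lipschitz second derivatives, they show that some ordering has error $O(e^{-CK})$, where $C\le\mu^2/(16L^2)$. They also construct quadratics in higher dimension on which no ordering converges exponentially with a constant step. They leave varying step sizes as an open problem.

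Exponential rates are known when more than the order may be changed. Variance reduction changes the update (Le Roux et al. 2012). In iterative machine teaching, a teacher who knows the target synthesizes or rescales examples (Liu et al. 2017), and Lessard et al. (2019) treat teaching as optimal control. Shumailov et al. (2021) and LeDoux (2026) show experimentally that order alone can steer training.

Our proof borrows several ideas. Random subset sums are exponentially dense (Lueker 1998). Counting close pairs shows that a randomly parametrized sumset has large volume (Peres and Solomyak 1996; Jordan et al. 2007). A few random elements cover an abelian group by their subset sums (Erdős and Rényi 1965). Our condition for a positive exponent is the controllability test of Hautus (1969).

We keep the update (1), use every example once per epoch, and do not assume interpolation. To our knowledge, no exact exponent was known in this setting, even for $d=1$.

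## 3 Optimal Ordering

Throughout, $n\ge2$. The problem is fixed while $K\to\infty$, and arithmetic is exact.

**Assumption 1.** $F$ is $\mu$-strongly convex. Each $f_i$ has an $L$-Lipschitz gradient, and has a Lipschitz Hessian in a neighborhood of $x^*$.

The components need not be convex. Note that $\sum_i g_i=0$.

For a subspace $V\subseteq\mathbb R^d$, put $i$ and $k$ in the same class when $g_i-g_k\in V$. If the classes have sizes $n_1,\dots,n_s$, let

$$
N_V(g)=\frac{n!}{n_1!\cdots n_s!}.
$$

This is the number of orders that can be told apart modulo $V$. Define

$$
\Lambda(H,g)=\min_{V\ne\mathbb R^d,\ HV\subseteq V}\ \frac{\log N_V(g)}{d-\dim V}. \tag{2}
$$

Every proper invariant subspace is orthogonal to some eigenvector of $H$. On a generic problem it therefore contains no difference $g_i-g_k$ with $i\neq k$, and $\Lambda=(\log n!)/d$.

In general, $N_V=1$ exactly when $V$ contains every $g_i$, because the $g_i$ sum to zero. Hence $\Lambda>0$ exactly when no eigenvector is orthogonal to all the $g_i$.

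### 3.1 The Step Size Schedule

Near $x^*$, a sequence of epochs moves the iterate by about $-\sum_t\alpha_tg_{i_t}$. We want these displacements, taken over all orders, to fill a ball as finely as their number allows. We arrange this through the gaps between consecutive step sizes.

Fix an integer $R$ and put $m=\lceil R^{2/3}\rceil$. A *gadget of size $h$* consists of $n$ epochs, each with gap $h$ after its first step and gap zero elsewhere. A *block* has three parts:

- **(a)** $R$ epochs in which all gaps are independent and uniform on $[0,1]$;
- **(b)** $2m$ rows of $d$ gadgets each, with independent sizes uniform on $[0,1]$;
- **(c)** for each $s=0,\dots,m-1$, one row of $d$ gadgets of size $3^s$.

A block lasts $R'=R+3mnd=(1+o(1))R$ epochs. If $\delta_t$ is the gap after step $t$, the *weights* of the block are

$$
w_t=1-\frac1Z\sum_{s<t}\delta_s,\qquad Z=6nd\,3^m .
$$

The gaps sum to at most $nR+2mnd+nd\,3^m/2\le Z/2$. So the weights are nonincreasing and lie in $[1/2,1]$.

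**Lemma 1.** *Let $g^{(1)},\dots,g^{(M)}$ be zero-sum families of $n$ vectors in $\mathbb R^d$, and let $\lambda>0$ satisfy*

$$
\sum_{l=1}^M\log N_V(g^{(l)})\ \ge\ \lambda M\,(d-\dim V)\quad\text{for every subspace }V. \tag{3}
$$

*Let $w^{(1)},\dots,w^{(M)}$ be the weights of independent blocks. There is $r\in(0,1]$, depending only on the families, such that for all large $R$ the following holds with probability at least $1-2R^{-2}$. For every $y$ with $\|y\|\le r$, the epochs of the $M$ blocks can be ordered so that*

$$
\Big\|y-\sum_{l=1}^M\sum_t w_t^{(l)}g^{(l)}_{i_{l,t}}\Big\|\le 3^{-m}e^{-\lambda MR}.
$$

*Here $i_{l,t}$ is the index used at step $t$ of block $l$.* (The proof is in Appendix A.1.)

When $n\le d$, the $g_i$ cannot span $\mathbb R^d$, so the family $g$ alone cannot satisfy (3). The missing directions come from the Hessian. A displacement followed by gradient flow for time $s$ is multiplied by approximately $e^{-sH}$. Blocks placed at different times therefore act as different families.

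**Lemma 2.** *Let $M=n^2d^2$ and $P_l=e^{-(M-l+1)H}$. The families $g^{(l)}=(P_lg_1,\dots,P_lg_n)$ satisfy (3) with $\lambda=\Lambda(H,g)$.* (The proof is in Appendix A.2.)

We now define the schedule for a target exponent $\lambda>0$ and large $K$. Put

$$
M=n^2d^2,\quad R=\lceil\sqrt{\log K}\rceil,\quad \varepsilon=e^{-\lambda MR},\quad a_j=K^{-1/4}\varepsilon^j,\quad \beta=\frac1{n\lceil\sqrt K\rceil},
$$

$$
J=\Big\lfloor\frac{K-K^{3/4}-M\lceil\sqrt K\rceil}{MR'}\Big\rfloor .
$$

The weights $w^{(1)},\dots,w^{(M)}$ are drawn once for each value of $R$. The schedule is a *warm-up* followed by $M$ *cycles*. Cycle $l$ consists of

1. a *decay*, made of $J$ blocks with step sizes $a_0w^{(l)},\ a_1w^{(l)},\ \dots,\ a_{J-1}w^{(l)}$;
2. a *plateau*, made of $\lceil\sqrt K\rceil$ epochs with constant step $\beta$.

The warm-up has constant step $\beta$ and takes all the remaining epochs, of which there are at least $K^{3/4}$. We call the block with steps $a_jw^{(l)}$ the block of *level* $j$ in cycle $l$.

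All steps are at most $K^{-1/4}$, so the schedule is vanishing. The step size increases at most $2M$ times, however large $K$ is.

### 3.2 The Optimal Rate

The orders are chosen one level at a time, across all cycles at once. Each level corrects the error left by the coarser levels, including their nonlinear effects.

**Algorithm 1: Coarse-to-Fine Ordering**

> **Require:** the problem, the point $x_0$, and the schedule of Section 3.1.
>
> 1. Use the order $1,\dots,n$ in the warm-up and on the plateaus.
> 2. For $j=0,\dots,J-1$:
>    - Simulate (1) with all blocks of level $j$ or higher left out. Call the endpoint $y_j$.
>    - Order the $M$ blocks of level $j$ so as to minimize $\big\|y_j-x^*-a_j\sum_lP_l\sum_tw^{(l)}_tg_{i_{l,t}}\big\|$.
> 3. Run (1) with the chosen orders.

Each minimization has $(n!)^{MR'}=K^{o(1)}$ candidates. Given $x^*$ and $H$, the ordering is therefore computed in a number of operations polynomial in $K$.

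**Theorem 1 (Attainable rate).** *Suppose Assumption 1 holds and $0<\lambda\le\Lambda(H,g)$. With probability one over the schedule, for every $x_0$, Algorithm 1 gives*

$$
\|x_{nK}-x^*\|\le e^{-\lambda K+o(K)}.
$$

The schedule uses none of $\mu$, $L$, $H$, $g$ or $x_0$. On generic problems we take $\lambda=(\log n!)/d$, and then it depends only on $n$, $d$ and $K$. The next theorem shows that tuning a vanishing schedule to such a problem cannot improve the exponent.

**Theorem 2 (Limit of all orderings).** *Suppose Assumption 1 holds. Fix any vanishing schedule, which may depend on the problem.*

1. *For almost every $x_0$, we have $e_K(x_0)\ge(n!)^{-K/d}\,e^{-o(K)}$.*
2. *Let $H$ be positive definite, let $\sum_i g_i=0$, and let $f_i(x)=\frac12\langle x,Hx\rangle+\langle g_i,x\rangle$. For almost every $x_0$, we have $e_K(x_0)\ge e^{-\Lambda(H,g)K-o(K)}$.*

By Theorem 1 and part 2, $\Lambda(H,g)$ is the exact worst-case exponent among problems with a given pair $(H,g)$. For generic problems, part 1 gives the exact answer on each individual problem.

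**Corollary 1 (Exact rate).** *Use the schedule of Section 3.1 with $\lambda=(\log n!)/d$. For every generic problem satisfying Assumption 1, with probability one and for almost every $x_0$,*

$$
\lim_{K\to\infty}e_K(x_0)^{1/K}=(n!)^{-1/d}.
$$

*No vanishing schedule has a smaller lower limit on a set of starting points of positive measure. Moreover, a single deterministic schedule attains this limit for all problems whose pair $(H,g)$ lies outside a fixed null set.*

The proofs are in Appendices A.3 and A.4.

### 3.3 Ordering from Observed Gradients

Algorithm 1 has full access to the problem, as does the ordering of Rajput et al. (2022). This can often be avoided. Call an ordering rule *online* if it picks each permutation using only the schedule, the earlier iterates, and the gradients already computed by (1).

Say that $g$ is in *general position* if, for every proper subspace $V$, the $g_i$ fall into at least $n-\dim V$ classes modulo $V$. Almost every zero-sum family has this property. Indeed, a failure gives at most $d$ linearly dependent differences $g_i-g_k$ whose index pairs form a forest, and differences along a forest can be prescribed freely.

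**Theorem 3 (Online ordering).** *Under Assumption 1, in each case below there are an online rule and a random vanishing schedule, depending only on $n,d,K$, such that with probability one*

$$
\|x_{nK}-x^*\|\le(n!)^{-K/d}\,e^{o(K)}.
$$

1. *The $f_i$ are quadratic, the problem is generic, and $x_0$ lies outside a null set.*
2. *We have $n>d$, the family $g$ is in general position, and $x_0$ is arbitrary. In this case the step size increases only once.*

By Theorem 2, these rules have the same exponent as the best ordering chosen with full knowledge. In the second case the rule can learn $x^*$ faster than SGD approaches it: gradients observed at distance $a$ from $x^*$ locate it to within $O(a^2)$. The proof is in Appendix A.5.

## 4 An Example with Decreasing Step Sizes

The increases in our schedule cannot be removed in general. Take $n=d=2$, write $x=(u,v)$, and let

$$
f_\pm(u,v)=u^2+\tfrac32v^2\pm\big(uv+u+\tfrac1{100}v\big). \tag{4}
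$$

Both components are strongly convex. Here $x^*=0$, $H=\operatorname{diag}(2,3)$ and $g_\pm=\pm(1,\frac1{100})$. The problem is generic, so Theorem 1 gives error at most $2^{-K/2+o(K)}$ from every starting point.

**Theorem 4 (Nonincreasing step size).** *For problem (4), let $\|x_0\|\le0.005$ and $v_0\le-0.001$. For every nonincreasing sequence of steps in $[0,0.001]$, every ordering and every $K$,*

$$
\|x_{nK}-x^*\|\ge\frac1{2000(K+1)}.
$$

Either order pushes $v$ downward by about $\alpha^2$ per epoch, much as in the constant-step example of Rajput et al. (2022). The ordering can push back only in proportion to the gaps between steps. In a nonincreasing schedule the remaining gaps sum to at most the current step, and here that is too little. The proof is in Appendix A.6.

## 5 Conclusion

With vanishing step sizes, the optimal ordering reduces the error of non-replacement SGD on a generic problem by the factor $(n!)^{1/d}$ per epoch. The exponent is set by the number of available orders and by the dimension. The polynomial lower bounds for constant steps do not describe this regime.

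The results are asymptotic. The $o(K)$ term in our construction is of order $K/(\log K)^{1/6}$, and we make no claim of practical speed. Three questions remain open: sharp bounds at moderate $K$, the optimal exponent when the steps do not vanish, and online rules for non-quadratic problems with $n\le d$.

## References

Cha, J., Lee, J., and Yun, C. (2023). Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*.

Emmanouilidis, K. (2026). Random reshuffling: General analysis and improved rates. arXiv:2612.42798.

Erdős, P., and Rényi, A. (1965). Probabilistic methods in group theory. *Journal d'Analyse Mathématique* 14.

Hautus, M. L. J. (1969). Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae* 31.

Jordan, T., Pollicott, M., and Simon, K. (2007). Hausdorff dimension for randomly perturbed self affine attractors. *Communications in Mathematical Physics* 270.

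LeDoux, J. (2026). The order is the message. arXiv:2603.25047.

Le Roux, N., Schmidt, M., and Bach, F. (2012). A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*.

Lessard, L., Zhang, X., and Zhu, X. (2019). An optimal control approach to sequential machine teaching. *AISTATS*.

Liu, W., Dai, B., Humayun, A., Tay, C., Yu, C., Smith, L. B., Rehg, J. M., and Song, L. (2017). Iterative machine teaching. *ICML*.

Lu, Y., Guo, W., and De Sa, C. (2022). GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.

Mishchenko, K., Khaled, A., and Richtárik, P. (2020). Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.

Peres, Y., and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters* 3.

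Rajput, S., Gupta, A., and Papailiopoulos, D. (2020). Closing the convergence gap of SGD without replacement. *ICML*.

Rajput, S., Lee, K., and Papailiopoulos, D. (2022). Permutation-based SGD: Is random optimal? *ICLR*.

Shumailov, I., et al. (2021). Manipulating SGD with data ordering attacks. *NeurIPS*.

Xu, Y., and Mirzasoleiman, B. (2023). Ordering for non-replacement SGD. arXiv:2306.15848.

## Appendix

### A.1 Proof of Lemma 1

Put $\varepsilon=e^{-\lambda MR}$. Constants $c,C>0$ depend only on the families and may change from line to line.

Let $S^{(l)}_t$ be the sum of the first $t$ vectors visited in block $l$. A full epoch sums to zero. Hence $S_t^{(l)}$ is a subset sum of $g^{(l)}$, depends only on the order of the current epoch, and vanishes at the end of the block. Summation by parts gives

$$
Z\sum_{l,t}w^{(l)}_tg^{(l)}_{i_{l,t}}=\sum_{l,t}\delta^{(l)}_tS^{(l)}_t. \tag{5}
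$$

Each epoch contributes separately to the right side. Since $2/Z\le3^{-m}$, it suffices to bring the right side within $2\varepsilon$ of $Zy$.

**Step 1: what the gadgets can contribute.** A gadget of size $h$ in block $l$ contributes $h$ times the sum of the $n$ vectors that open its epochs. If every index opens one epoch, it contributes $0$. If $i$ opens two epochs, $k$ opens none, and the others open one each, it contributes $h(g_i^{(l)}-g_k^{(l)})$.

Let $V$ be the span of all these differences. Then $N_V(g^{(l)})=1$ for every $l$, so (3) forces $V=\mathbb R^d$. Fix a basis $b_1,\dots,b_d$ consisting of such differences. Let $\mathcal L$ be the lattice it generates, and give the torus $\mathbb T=\mathbb R^d/\mathcal L$ its uniform probability measure.

In each row, and for each $k$, use the $k$-th gadget of the block from which $b_k$ comes. Let all other gadgets contribute zero. This has two consequences.

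- Row $s$ of part (b) can contribute either $0$ or $v_s=\sum_kU_{s,k}b_k$, where the $U_{s,k}$ are independent and uniform on $[0,1]$. Thus $v_1,\dots,v_{2m}$ are independent and uniform in $\mathbb T$, and part (b) can contribute any subset sum of them.
- By balanced ternary expansion, part (c) can contribute any point of $\mathcal L$ whose coordinates in the basis have absolute value at most $(3^m-1)/2$.

**Step 2: part (a) fills a large volume.** There are $Q=(n!)^{MR}$ ways $\sigma$ to order part (a) of all the blocks. Let $X_\sigma$ be the resulting contribution to (5).

For two choices $\sigma,\tau$, let $V(\sigma,\tau)$ be the span of the vectors $S_t^{(l)}(\sigma)-S_t^{(l)}(\tau)$. These vectors come from a finite set independent of $R$, so only a bounded number of subspaces occur.

Choose a basis of $V=V(\sigma,\tau)$ among these vectors, and condition on all gaps except those multiplying the basis. Then $X_\sigma-X_\tau$ is uniform on a translate of a full-dimensional parallelepiped in $V$. Only finitely many parallelepipeds occur, so

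$$
\Pr(\|X_\sigma-X_\tau\|\le2\varepsilon)\le C\varepsilon^{\dim V}.
$$

This also holds when $V=\{0\}$.

If $V(\sigma,\tau)=V$, the vectors visited by $\sigma$ and $\tau$ agree modulo $V$ at every step. For fixed $\sigma$ and $V$, hypothesis (3) bounds the number of such $\tau$ by

$$
\prod_l\Big(\frac{n!}{N_V(g^{(l)})}\Big)^R\le Q\,\varepsilon^{d-\dim V}.
$$

Let $\Pi$ count the ordered pairs $(\sigma,\tau)$, including equal ones, with $\|X_\sigma-X_\tau\|\le2\varepsilon$. The last two bounds give $\mathbb E\,\Pi\le CQ^2\varepsilon^d$. By Markov's inequality, $\Pi\le CR^2Q^2\varepsilon^d$ with probability at least $1-R^{-2}$. Fix gaps for part (a) with this property.

Let $A$ be the union of the balls $B(X_\sigma,\varepsilon)$, and let $\psi$ be the sum of their indicator functions. By Cauchy–Schwarz,

$$
\operatorname{vol}(A)\ge\frac{(\int\psi)^2}{\int\psi^2}\ge\frac{cQ^2\varepsilon^d}{\Pi}\ge cR^{-2}.
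$$

The set $A$ lies in $B(0,CR)$, which contains at most $CR^d$ representatives of each point of $\mathbb T$. Hence the image $A_0$ of $A$ in $\mathbb T$ has measure $p\ge cR^{-d-2}$.

**Step 3: part (b) removes the holes.** Write $v_I=\sum_{s\in I}v_s$. As $I$ ranges over the nonempty subsets of $\{1,\dots,m\}$, the points $v_I$ are uniform in $\mathbb T$ and pairwise independent. To see the independence, take an index lying in exactly one of two given sets and condition on all the other $v_s$.

For fixed $z\in\mathbb T$, the number of such $I$ with $z\in A_0+v_I$ has mean $(2^m-1)p$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $2^{1-m}/p$. This bounds the expected measure of the complement of $A_1=\bigcup_I(A_0+v_I)$. So, except with probability $2^{1-m/2}/p$, that complement has measure at most $2^{-m/2}$.

Fix $v_1,\dots,v_m$ with this property, and put $A_2=\bigcup_{s=m+1}^{2m}(A_1+v_s)$. By independence, the complement of $A_2$ has expected measure at most $2^{-m^2/2}$. A ball of radius $\varepsilon$ in $\mathbb T$ has measure at least $c\varepsilon^d$. Thus $A_2$ meets every such ball, except with probability $C2^{-m^2/2}\varepsilon^{-d}$.

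Since $m\ge R^{2/3}$, the two failure probabilities in this step sum to less than $R^{-2}$ for large $R$.

**Step 4: part (c) supplies the lattice point.** Outside the failure events, for every $y\in\mathbb R^d$ there are $\sigma$, a set $I\subseteq\{1,\dots,2m\}$, and $z\in\mathcal L$ with

$$
\|Zy-X_\sigma-v_I-z\|\le2\varepsilon.
$$

In particular $\|z\|\le Z\|y\|+CR$. Choose $C_0$ so that every coordinate of any vector $z$ in the basis $b$ is at most $C_0\|z\|$ in absolute value, and put $r=\min\{1,1/(24ndC_0)\}$.

If $\|y\|\le r$, the coordinates of $z$ are at most $3^m/4+CR$ in absolute value. This is at most $(3^m-1)/2$ for large $R$, so part (c) can contribute $z$. ∎

### A.2 Proof of Lemma 2

The case $V=\mathbb R^d$ is trivial. If $V$ is proper and $H$-invariant, then $P_lb\in V$ exactly when $b\in V$. Every term on the left of (3) equals $\log N_V(g)$, and (2) gives the claim.

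Otherwise let $V_0$ be the largest $H$-invariant subspace of $V$, so that $\dim V_0\le\dim V-1$. Consider a difference $b=g_i-g_k$. If $b\in V_0$, then $P_lb\in V$ for all $l$.

Suppose $b\notin V_0$, and decompose $b=\sum_\nu b_\nu$ along the eigenspaces of $H$, indexed by the eigenvalues $\nu$. The $b_\nu$ span an invariant subspace containing $b$, so they do not all lie in $V$. Choose $u\perp V$ with some $\langle u,b_\nu\rangle\ne0$. Then

$$
s\mapsto\langle u,e^{-sH}b\rangle=\sum_\nu e^{-s\nu}\langle u,b_\nu\rangle
$$

is a nonzero real exponential sum with at most $d$ terms. By Rolle's theorem and induction it has at most $d-1$ real zeros. So $P_lb\in V$ for at most $d-1$ values of $l$.

Taking all pairs $i,k$ together, we have $N_V(g^{(l)})=N_{V_0}(g)$ for all but at most $n^2d=M/d$ values of $l$. The other terms in (3) are nonnegative. Therefore

$$
\sum_l\log N_V(g^{(l)})\ge M\Big(1-\frac1d\Big)\Lambda\,(d-\dim V_0)\ge M\Lambda\,(d-\dim V_0-1)\ge M\Lambda\,(d-\dim V).
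$$

This is (3). ∎

### A.3 Proof of Theorem 1

By Lemmas 1 and 2 and the Borel–Cantelli lemma, with probability one the conclusion of Lemma 1 holds for the families $P_lg$ and all large $R$. Fix such an outcome and take $K$ large. Implied constants may depend on the problem, $\lambda$ and $x_0$. They do not depend on $K$, the level or the orders.

Put $\rho=K^{-1/4}R$ and $H_i=\nabla^2f_i(x^*)$. A *partial run* is a run in which some blocks are left out and the others are ordered arbitrarily. The warm-up and the plateaus are always kept, in the order $1,\dots,n$.

**Step 1: the run with no blocks.** Consider an epoch with constant step $\beta$ that starts at $x$, and let $e=\|x-x^*\|$. Since $\|\nabla f_i(z)\|\le\|g_i\|+L\|z-x^*\|$, all its iterates are within $O(\beta(1+e))$ of $x$. The epoch therefore ends at

$$
x^+=x-n\beta\nabla F(x)+O(\beta^2(1+e)).
$$

A gradient step on $F$ of size $n\beta\le1/L$ contracts the distance to $x^*$ by the factor $1-\mu n\beta$. Hence

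$$
\|x^+-x^*\|\le(1-\mu n\beta/2)\,e+O(\beta^2).
$$

After $K^{3/4}$ or more such epochs, the distance is at most $e^{-cK^{1/4}}\|x_0-x^*\|+O(\beta)=O(\beta)$, for some $c>0$. So the run with no blocks stays within $O(\beta)$ of $x^*$ from the end of the warm-up onward. Call it the reference run.

**Step 2: partial runs stay near $x^*$.** The step sizes of each plateau sum to $1$. The step sizes of all blocks together sum to at most $MnR'\sum_ja_j=O(\rho)$.

Let $\Delta$ be the distance between a partial run and the reference run, which pauses during blocks. A plateau step multiplies $\Delta$ by at most $1+L\beta$. A block step of size $\alpha$ changes it to at most $(1+L\alpha)\Delta+O(\alpha)$. Thus $\Delta\le e^{L(M+1)}O(\rho)$ throughout. Since $\beta=O(\rho)$, every partial run stays within $O(\rho)$ of $x^*$ after the warm-up.

**Step 3: inserting one block.** Compare two partial runs that differ only in that the second contains the block of level $j$ in cycle $l$. By Step 2, the gradients used in this block are $g_{i_{l,t}}+O(\rho)$. Just after the block, the second run differs from the first by

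$$
-a_j\sum_tw_t^{(l)}g_{i_{l,t}}+O(a_jR\rho).
$$

This vector has norm $O(a_jR)$.

Each later step, with index $i$ and size $\alpha$, multiplies the difference by $I-\alpha\bar H$. Here $\bar H$ is the average of $\nabla^2f_i$ on the segment between the two runs, so $\bar H=H_i+O(\rho)$. All products of such factors have norm at most $e^{L(M+1)}$. We may therefore replace factors one at a time and add the errors:

- Replacing every block factor by $I$ costs $O(\rho)$ in total.
- Replacing every plateau factor by $I-\beta H_i$ costs $O(\rho)$ in total.
- Replacing the product over each plateau epoch by $e^{-n\beta H}$ costs $O(\beta^2)$ per epoch, and $O(\beta)$ in total.

The block is followed by $M-l+1$ plateaus, so the whole product is $P_l+O(\rho)$. Inserting the block thus changes the endpoint by

$$
-a_jP_l\sum_tw_t^{(l)}g_{i_{l,t}}+O(a_jR\rho). \tag{6}
$$

**Step 4: induction over levels.** Let $y_j$ be as in Algorithm 1, and let $y_J=x_{nK}$. We show that $\|y_j-x^*\|\le ra_j$ for all $j$. For $j=0$ this follows from Step 1, since $\beta=o(a_0)$.

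Assume it for $j$. Insert the $M$ blocks of level $j$ one at a time. By (6),

$$
y_{j+1}-x^*=y_j-x^*-a_j\sum_lP_l\sum_tw_t^{(l)}g_{i_{l,t}}+O(a_jR\rho).
$$

Apply Lemma 1 to $y=(y_j-x^*)/a_j$. The orders chosen by Algorithm 1 then satisfy

$$
\|y_{j+1}-x^*\|\le a_{j+1}\Big(3^{-m}+O\big(K^{-1/4}R^2e^{\lambda MR}\big)\Big).
$$

As $R=\lceil\sqrt{\log K}\rceil$, the bracket tends to zero uniformly in $j$. It is at most $r$ for large $K$, which completes the induction.

Finally, $R/R'\to1$ gives $MRJ=K-o(K)$. Hence $\|x_{nK}-x^*\|\le a_J=e^{-\lambda K+o(K)}$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

For large $K$ all steps are at most $1/(2L)$, and their sum is $o(K)$. So

$$
\pi_K=\prod_{t=1}^{nK}(1-L\alpha_t)\ge e^{-2L\sum_t\alpha_t}=e^{-o(K)}.
$$

Fix the $K$ permutations. A step of size $\alpha$ multiplies the distance between any two points by at least $1-L\alpha$. The whole run therefore multiplies distances by at least $\pi_K$.

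Consider the starting points whose run ends within $K^{-2}(n!)^{-K/d}\pi_K$ of $x^*$. They form a set of diameter at most $2K^{-2}(n!)^{-K/d}$, and hence of volume $O(K^{-2d}(n!)^{-K})$. The union of these sets over all $(n!)^K$ orderings has volume $O(K^{-2d})$, which is summable in $K$. By the Borel–Cantelli lemma, almost every $x_0$ satisfies

$$
e_K(x_0)>K^{-2}(n!)^{-K/d}\pi_K\quad\text{for all large }K.
$$

This proves part 1.

For part 2, let $V$ attain the minimum in (2). Since $H$ is symmetric, it commutes with the orthogonal projection onto $V^\perp$. The projected iterates therefore follow an SGD recursion of their own, in dimension $d-\dim V$. In that recursion two components coincide whenever $g_i-g_k\in V$, so there are only $N_V(g)^K$ distinct orderings. The same volume argument bounds the projected error below by

$$
K^{-2}N_V(g)^{-K/(d-\dim V)}\pi_K=e^{-\Lambda K-o(K)}
$$

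for almost every projected starting point, and hence for almost every $x_0$.

The first two claims of Corollary 1 follow from Theorem 1 and part 1. For the last claim, note that the event fixed at the start of Appendix A.3 depends on the problem only through $(H,g)$. It is jointly measurable in $(H,g)$ and the weights, because for each $R$ and each rational $r$ the covering property is a closed condition. It has probability one for every generic pair. By Fubini's theorem, almost every realization of the schedule works for almost every pair. ∎

### A.5 Proof of Theorem 3

**Case 1.** Use the schedule of Corollary 1. A warm-up epoch is an affine map $x\mapsto Bx+c$, and $(I-B)/(n\beta)\to H$ as $K\to\infty$.

On a generic problem $H$ has distinct eigenvalues, since an eigenspace of dimension two or more would contain an eigenvector orthogonal to $g_1-g_2$. So for large $K$ the matrix $B$ has distinct real eigenvalues, none equal to $1$.

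For $x_0$ outside a finite union of hyperplanes, the vector $x_n-x_0=(B-I)x_0+c$ has a nonzero component along every eigenvector of $B$. The vectors

$$
x_{(k+1)n}-x_{kn}=B^k(x_n-x_0),\qquad 0\le k<d,
$$

are then linearly independent, by the Vandermonde determinant. The exceptional sets for all large $K$ together form a null set.

Thus the first $d+1$ epochs start at affinely independent points. Every step is an invertible affine map, so each $\nabla f_i$ is also observed at $d+1$ affinely independent points. These observations determine the affine map $\nabla f_i$. The rule then knows the problem before the warm-up ends, and it runs Algorithm 1.

**Case 2.** Put $\lambda=(\log n!)/d$. We first check (3) for the single family $g$.

Let $V$ be proper, with class sizes $n_1,\dots,n_s$. General position gives $\sum_k(n_k-1)=n-s\le\dim V$. The ratio $(\log q!)/(q-1)$ increases with $q\ge2$, and $n-1\ge d$. Therefore

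$$
\sum_k\log n_k!\le\dim V\cdot\frac{\log n!}{n-1}\le\lambda\dim V .
$$

So $\log N_V(g)\ge\lambda(d-\dim V)$, and Lemma 1 applies with $M=1$. In particular the $g_i$ span $\mathbb R^d$. As before, the conclusion of Lemma 1 holds almost surely for all large $R$.

*The schedule.* Use the construction of Section 3.1 with $M=1$ and no plateau. Before the block of level $j$, insert $n(n-1)$ *probing* epochs with constant step $a_j$. For every ordered pair of distinct indices, one probing epoch begins with that pair. Take $J$ as large as possible while leaving at least $K^{3/4}$ epochs for the warm-up. Then $RJ=K-o(K)$.

We show that level $j$ starts within $ra_j/2$ of $x^*$, and that the run ends within $ra_J/2$. For $j=0$ this is Step 1 of Appendix A.3. Suppose level $j$ starts at such a point $x$, and write $a=a_j$.

*Estimating the optimum.* During probing, all iterates are within $O(a)$ of $x^*$, so each observed gradient of $f_i$ is $g_i+O(a)$. Let $\hat g_i$ be any one of them. Since $\sum_i g_i=0$, every probing epoch starts and ends at $x+O(a^2)$. In particular probing ends at a point $x'$ with $\|x'-x^*\|\le ra$.

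For each $i$, take one observation in which $i$ is first in its epoch. For each $k\ne i$, also take the observation in which $i$ is second, after $k$. These $n$ observations are made at the points

$$
x+a\,(z+O(a)),\qquad z\in\{0\}\cup\{-g_k:k\ne i\}.
$$

The vectors $g_k$ with $k\ne i$ span $\mathbb R^d$, so the points $z$ span it affinely. In the variable $(\,\cdot-x)/a$, the least squares affine fit to these observations is therefore a uniformly bounded linear function of the data.

The data differ from the affine map $g_i+H_i(\,\cdot-x^*)$ by $O(a^2)$. Hence the fitted map has value $g_i+O(a^2)$ at $x^*$, and its linear part is $H_i+O(a)$. The average of the $n$ fitted maps has value $O(a^2)$ at $x^*$ and linear part $H+O(a)$. Its unique zero $\hat x$ satisfies $\hat x=x^*+O(a^2)$.

*Choosing the order.* The rule orders the block so as to minimize

$$
\Big\|x'-\hat x-a\sum_tw_t\hat g_{i_t}\Big\|.
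$$

Uniformly over the orders, this differs by $O(a^2R)$ from $\|x'-x^*-a\sum_tw_tg_{i_t}\|$. By Lemma 1, the minimum of the latter is at most $3^{-m}\varepsilon a$.

The steps of the block sum to $O(aR)$, so its iterates stay within $O(aR)$ of $x^*$. The block therefore ends at $x'-a\sum_tw_tg_{i_t}+O(a^2R^2)$. The distance to $x^*$ is now at most

$$
a_{j+1}\Big(3^{-m}+O\big(K^{-1/4}R^2e^{\lambda R}\big)\Big)\le ra_{j+1}/2
$$

for large $K$. This completes the induction, and $a_J=e^{-\lambda K+o(K)}$. ∎

### A.6 Proof of Theorem 4

Put $\theta=0.01$ and $g=(1,\theta)$. For $s=\pm1$ we have

$$
\nabla f_s(x)=A_sx+sg,\qquad A_s=\begin{pmatrix}2&s\\ s&3\end{pmatrix}.
$$

The eigenvalues of $A_s$ lie in $[1,4]$, and $\|g\|\le2$.

Consider an epoch that starts at $x=(u,v)$, uses $f_s$ with step $\alpha$, and then uses $f_{-s}$ with step $\alpha'$. Let $\alpha''$ be the next step size, or zero if the run ends. Then $0.001\ge\alpha\ge\alpha'\ge\alpha''$.

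**The iterates stay near the origin.** The epoch ends at

$$
x^+=(I-\alpha'A_{-s})(I-\alpha A_s)x-s(\alpha-\alpha')g+s\alpha\alpha'A_{-s}g .
$$

Hence $\|x^+\|\le(1-\alpha)\|x\|+2(\alpha-\alpha')+8\alpha^2$, and so

$$
\|x^+\|+2\alpha''\le(1-\alpha)(\|x\|+2\alpha)+10\alpha^2 .
$$

Since $10\alpha\le0.01$, the bound $\|x\|+2\alpha\le0.01$ is preserved. It holds initially, so $|u|,|v|\le0.01$ at the start of every epoch.

**The second coordinate stays negative.** Let $p=(1-3\alpha)(1-3\alpha')\ge1-6\alpha$. Direct computation gives

$$
v^+=pv-s(\alpha-\alpha')(u+\theta)-\alpha\alpha'\big(1+v-s(u+3\theta)\big).
$$

The last bracket is at least $1/2$, and $|u+\theta|\le0.02$. Using $\alpha\alpha'=\alpha^2-\alpha(\alpha-\alpha')$, we obtain

$$
-v^+\ge-pv+\frac{\alpha^2}2-\frac{\alpha-\alpha'}{24}.
$$

Define $U=-v-\alpha/24$ and $U^+=-v^+-\alpha''/24$. Then

$$
U^+\ge pU-\frac{(1-p)\alpha}{24}+\frac{\alpha^2}2\ge pU+\frac{\alpha^2}4 .
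$$

Let $c=1/2000$. Initially $U\ge0.001\cdot\frac{23}{24}\ge c$. Suppose $U\ge c/(k+1)$ after $k$ epochs. Minimizing over $\alpha$ gives

$$
U^+\ge(1-6\alpha)\frac c{k+1}+\frac{\alpha^2}4\ge\frac c{k+1}-\frac{36c^2}{(k+1)^2}\ge\frac c{k+2},
$$

where the last inequality uses $36c\le1/2$. By induction, after $K$ epochs we have $\|x\|\ge-v\ge U\ge c/(K+1)$. ∎
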